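# PAC Verification Beyond the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutreja and Shafer (2023) proved that PAC verification of a class of VC dimension $d$ requires $\Omega(\sqrt d/\varepsilon^2)$ samples, and asked for a combinatorial quantity that determines the true complexity. We strengthen their bound by replacing shattered points with shattered *blocks*, weighted by combinatorial discrepancy.

At polynomially small $\varepsilon$, the stronger bound is tight up to logarithms for every piecewise class. Specifically, verifying classifiers made of $k$ pieces from any fixed VC class $\mathcal H$ takes
$$\tilde\Theta\Big(\varepsilon^{-2}\max_{n\le k}\ \mathrm{disc}_{\mathcal H}(n)^2\sqrt{k/n}\Big)$$
samples. The earlier bound is the term $n=1$. For piecewise linear classifiers in $\mathbb R^p$, $p\ge2$, the complexity is $\tilde\Theta(d^{1-1/p}/\varepsilon^2)$.

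We also settle the case of fixed small $\varepsilon$ over finite subdomains. There the complexity is always $\Theta(k^{j/(j+1)})$ for a positive integer $j$, and every $j$ occurs.

## 1 Introduction

A solution is often easier to check than to find, and much of complexity theory tries to measure the difference. In learning, the resource of interest is data. Goldwasser, Rothblum, Shafer and Yehudayoff (2021) formalized the comparison as *PAC verification*. A verifier with a few samples from an unknown distribution $\mathcal D$ interacts with an untrusted prover. It must either reject or output a hypothesis $g$ with
$$L_{\mathcal D}(g)\le\inf_{g'\in\mathcal G}L_{\mathcal D}(g')+\varepsilon,\tag{1}$$
where $L_{\mathcal D}$ is the 0-1 loss and $\mathcal G$ is a known class.

Without a prover, this takes $\Theta(d/\varepsilon^2)$ samples for $d=\mathsf{VC}(\mathcal G)$. Mutreja and Shafer (2023) showed that $\Omega(\sqrt d/\varepsilon^2)$ samples remain necessary with a prover, and that unions of intervals attain this dependence on $d$. They left open how to locate a given class between the two bounds.

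Their lower bound uses the ability of the class to make $d$ independent binary choices. Many classes make independent choices that are richer than a bit. A classifier with $k$ linear pieces, for instance, chooses $k$ halfspaces. In fixed dimension this changes the VC dimension by only a constant factor. We show that it can change the cost of verification by a power of $k$.

### 1.1 Our Contributions

First, we prove a lower bound that applies to every class (Theorem 1). It depends on the number of blocks on which the class acts independently, their size, and their factorization norm, which is a proxy for hereditary discrepancy. Blocks of one point give the bound of Mutreja and Shafer. Larger blocks give polynomial improvements, already for convex polytopes in $\mathbb R^3$.

Second, we give a protocol for general classes (Theorem 2). It shows that the new bound is tight at high accuracy, up to logarithms, for the $k$-piece version of *every* fixed VC class (Theorem 3). The square-root bound has the right exponent for such a class exactly when the discrepancy of the base class on $n$ points is at most $n^{1/4+o(1)}$.

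Third, we treat fixed accuracy, where a different obstruction takes over (Theorem 4). On finite subdomains, the possible exponents of $k$ are exactly $1/2,\,2/3,\,3/4,\dots$

These results answer the question of Mutreja and Shafer for piecewise classes at the two ends of the accuracy range. We do not characterize arbitrary classes or intermediate accuracies.

### 1.2 Related Works

Goldwasser et al. (2021) constructed a class for which proper verification needs $\tilde\Omega(d)$ samples. Bun, Desai and Ferreira Pinto (2026) related verification to identity testing against a class of distinguishers. They proved Rademacher bounds that are quadratically apart, and gave protocols for unions of intervals and of disjoint rectangles. Gur et al. (2024) studied deterministic labels and provers with query access. Ngo and Kim (2026) studied certificates for statistical query algorithms.

We borrow several techniques. The reduction from testing in Lemma 1 is due to Mutreja and Shafer, and the second moment calculation follows Ingster and Suslina (2003) and Paninski (2008). The link between factorization norms and discrepancy is due to Matoušek, Nikolov and Talwar (2020). These norms also govern sample complexity in differential privacy (Edmonds, Nikolov and Ullman, 2020).

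Our protocol combines a determinant argument familiar from discrepancy and reduced bases (Lovász, Spencer and Vesztergombi, 1986; DeVore, Petrova and Wojtaszczyk, 2013), an optimal design argument (Kiefer and Wolfowitz, 1960), and a standard quadratic statistic (cf. Chen and Qin, 2010). Multiscale interval partitions were used for testing by Diakonikolas, Kane and Nikishkin (2015).

At fixed accuracy, we use blocks that reveal nothing until they are sampled several times. This idea appears in Raskhodnikova et al. (2009) and in Diakonikolas, Kane and Liu (2024). We also mix two distributions with opposite labels, as Bun et al. do.

### 1.3 Preliminaries

**Notation.** Labels are in $\{\pm1\}$. We write $\langle f,g\rangle_\mu=\mathbb E_\mu[fg]$ and
$$\mathrm{cor}_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}[yf(x)],\qquad \mathrm{cor}_{\mathcal D}(\mathcal G)=\sup_{g\in\mathcal G}\mathrm{cor}_{\mathcal D}(g).$$
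Thus (1) says that $\mathrm{cor}_{\mathcal D}(g)\ge\mathrm{cor}_{\mathcal D}(\mathcal G)-2\varepsilon$. A distribution is *pure noise* if its label is uniform and independent of $x$. The trace and Frobenius norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants. We make the usual measurability assumptions.

#### PAC Verification

**Definition 1** (Goldwasser et al., 2021). A verifier with $m_V$ i.i.d. samples and an honest prover with $m_P<\infty$ i.i.d. samples *PAC verify* $\mathcal G$ with accuracy $\varepsilon$ if the following hold for every $\mathcal D$.

- **Completeness.** With the honest prover, the verifier outputs $g\in\mathcal G$ satisfying (1) with probability at least $2/3$.
- **Soundness.** With any prover, even one that knows $\mathcal D$, the verifier rejects or outputs $g\in\mathcal G$ satisfying (1) with probability at least $2/3$.

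The least possible $m_V$ is denoted $m_V(\mathcal G,\varepsilon)$. Our lower bounds also hold when outputs outside $\mathcal G$ are allowed.

**Definition 2.** For $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, the *$k$-piece class* $\mathcal H^{[k]}$ consists of the functions on $\mathbb R\times\mathcal X$ of the form $g(t,x)=h_i(x)$ for $t\in I_i$. Here $I_1,I_2,\dots$ partition $\mathbb R$ into at most $k$ intervals, and $h_i\in\mathcal H$.

When $\mathcal X$ is a single shattered point, these are unions of intervals. In general $\mathsf{VC}(\mathcal H^{[k]})=\Theta(k\cdot\mathsf{VC}(\mathcal H))$; see Section 4.2.

#### Discrepancy

**Definition 3.** The *discrepancy function* of $\mathcal H$ is
$$\mathrm{disc}_{\mathcal H}(n)=\max_{|Y|\le n}\ \min_{\chi\in\{\pm1\}^Y}\ \max_{h\in\mathcal H}\Big|\sum_{x\in Y:\,h(x)=1}\chi(x)\Big|.$$

**Definition 4.** The *factorization norm* of a matrix $A$ is
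$$\gamma_2(A)=\max_{\pi,\mu}\big\|\mathrm{diag}(\pi)^{1/2}A\,\mathrm{diag}(\mu)^{1/2}\big\|_{\rm tr},$$
where $\pi$ and $\mu$ are probability vectors on the rows and columns. We identify a family $\mathcal F\subseteq\{\pm1\}^Y$ with the matrix whose rows are its members. We set $\gamma_{\mathcal H}(n)=\max_{|Y|\le n}\gamma_2(\mathcal H|_Y)$.

This is the dual form of the usual definition (Lee, Shraibman and Špalek, 2008). The norm is at least the largest absolute entry, and it equals $1$ on sign matrices of rank one.

Matoušek, Nikolov and Talwar (2020) proved that a matrix with $M$ rows satisfies
$$\frac{c\,\gamma_2(A)}{\log 2M}\le\mathrm{herdisc}(A)\le C\sqrt{\log 2M}\,\gamma_2(A).$$
Passing between a nonzero 0-1 matrix and its sign version changes $\gamma_2$ by a factor of at most $3$. By Sauer's lemma, if $\mathsf{VC}(\mathcal H)=v\ge1$ then
$$\frac{c\cdot\mathrm{disc}_{\mathcal H}(n)}{\sqrt{v\log 2n}}\le\gamma_{\mathcal H}(n)\le Cv\log(2n)\cdot\mathrm{disc}_{\mathcal H}(n).\tag{2}$$

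## 2 Technical Overview

### 2.1 Bounds for General Classes

**Definition 5.** A class $\mathcal G$ *shatters $k$ blocks of size $n$ and norm $\gamma$* if there are disjoint sets $Y_1,\dots,Y_k$ and families $\mathcal F_i\subseteq\{\pm1\}^{Y_i}$ such that:

- $|Y_i|\le n$, $|\mathcal F_i|\ge2$ and $\gamma_2(\mathcal F_i)\ge\gamma$ for all $i$;
- for any $f_1\in\mathcal F_1,\dots,f_k\in\mathcal F_k$, some $g\in\mathcal G$ agrees with $f_i$ on $Y_i$ for all $i$.

**Theorem 1.** *Suppose that $\mathcal G$ shatters $k$ blocks of size $n\le k$ and norm $\gamma\ge1$. Then for all $0<\varepsilon\le\gamma/(336n)$,*
$$m_V(\mathcal G,\varepsilon)\ge\frac{c\,\gamma^2\sqrt{k/n}-C}{\varepsilon^2}.$$

Taking $n=\gamma=1$ and $k=\mathsf{VC}(\mathcal G)$ gives the bound of Mutreja and Shafer for $\varepsilon$ below an absolute constant.

*Proof Idea.* In each block we bias the labels by a random row of the orthogonal factor of the weighted matrix of $\mathcal F_i$. The bias correlates with a member of $\mathcal F_i$, and its covariance is evenly spread. Independence across blocks turns this covariance bound into indistinguishability from pure noise. ∎

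The upper bound depends on how well the class is approximated by linear spaces.

**Definition 6.** The *width* of $\mathcal G$ in dimension $N$ is
$$\omega_{\mathcal G}(N)=\sup_{\pi,\mu}\ \min_{\dim W<N}\ \mathbb E_{g\sim\pi}\Big[\min_{f\in W}\|g-f\|_\mu^2\Big].$$
Here $\pi$ and $\mu$ are finitely supported distributions on $\mathcal G$ and on its domain, and $W$ is a subspace of $L^2(\mu)$.

**Theorem 2.** *Let $d\ge2$ be an integer and let $\sqrt d\le\Lambda\le d$. Suppose that $\mathsf{VC}(\mathcal G)\le d$ and $\omega_{\mathcal G}(N)\le\Lambda/\sqrt N$ for all $N\le d^2$. Then for every $\varepsilon\in(0,1)$, a two-message protocol PAC verifies $\mathcal G$ with*
$$m_V=O\Big(\frac{\Lambda\log^2d}{\varepsilon^2}+d^7\Big),\qquad m_P=O\Big(\frac{d\Lambda\log^2d}{\varepsilon^2}\Big).$$

*Proof Idea.* Every hypothesis is a linear function of common features plus a residual of small variance. The prover reports the correlations of the features with the label, and the verifier checks them with a quadratic statistic. The verifier estimates the residuals by itself. ∎

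### 2.2 Tight Bounds for Piecewise Classes

**Theorem 3.** *Let $1\le v=\mathsf{VC}(\mathcal H)<\infty$, and let $\Psi=\max_{n\le k}\gamma_{\mathcal H}(n)^2\sqrt{k/n}$. For all $0<\varepsilon\le(5kv)^{-4}$,*
$$\frac{c\,\Psi-C}{\varepsilon^2}\le m_V(\mathcal H^{[k]},\varepsilon)\le\frac{Cv\log^2(2kv)\,\Psi}{\varepsilon^2}.$$
*The honest prover uses $\mathrm{poly}(k,v)/\varepsilon^2$ samples. In particular, for $k$ above an absolute constant,*
$$m_V(\mathcal H^{[k]},\varepsilon)=\tilde\Theta\Big(\varepsilon^{-2}\max_{n\le k}\ \mathrm{disc}_{\mathcal H}(n)^2\sqrt{k/n}\Big),$$
*where $\tilde\Theta$ hides factors polynomial in $v$ and $\log k$.*

*Proof Idea.* If $\mathcal H$ has large width, a greedy procedure finds a small set of points with a large determinant, and hence a large factorization norm. Theorems 1 and 2 therefore meet. ∎

**Theorem 4** (Informal version). *Every class $\mathcal H$ with $1\le\mathsf{VC}(\mathcal H)<\infty$ has an integer order $j$, with $1\le j\le\mathsf{VC}(\mathcal H)$. For each sufficiently small fixed $\varepsilon$, the worst-case complexity of verifying $\mathcal H^{[k]}$ over finite subdomains is $\Theta(k^{j/(j+1)})$.*

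*Proof Idea.* The order is the largest number of samples for which a single piece can imitate pure noise. The verifier must see $j+1$ samples from one piece, which takes about $k^{j/(j+1)}$ draws. Duality supplies a statistic that makes use of such collisions. The formal statement and proof are in Appendix B. ∎

### 2.3 Examples

We use three known facts about fixed $p\ge2$ (see Matoušek, 1999).

- Halfspaces in $\mathbb R^p$ have discrepancy $\Omega(n^{1/2-1/(2p)})$ (Alexander, 1990).
- Sets in $\mathbb R^p$ defined by boundedly many polynomial inequalities of bounded degree have discrepancy $O(n^{1/2-1/(2p)}\sqrt{\log n})$ (Matoušek, Welzl and Wernisch, 1993).
- A class with $O(n^p)$ patterns on any $n$ points has discrepancy $O(n^{1/2-1/(2p)})$ (Matoušek, 1995).

**Example 1** (Piecewise linear classifiers). Let $\mathcal G$ consist of the classifiers on $\mathbb R^p$ that cut the first coordinate into $k$ intervals and apply a halfspace in each slab. Its VC dimension is $d=\Theta(k)$.

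Translates of a set of high discrepancy, placed in separate slabs, are shattered blocks. Also, $\mathcal G$ is the restriction of a $k$-piece class to the points $(x_1,x)$. The upper bound in Theorem 3 passes to subclasses and subdomains, because the hypotheses of Theorem 2 do. Hence, for polynomially small $\varepsilon$,
$$m_V(\mathcal G,\varepsilon)=\tilde\Theta\big(d^{1-1/p}/\varepsilon^2\big).$$
The same holds for polynomial thresholds of any fixed positive degree.

The lower bound also improves at moderate accuracy. Taking $n$ of order $\min\{k,1/\varepsilon\}$ in Theorem 1 gives
$$\tilde\Omega\big(\min\{d,1/\varepsilon\}^{1/2-1/p}\cdot\sqrt d/\varepsilon^2\big).$$
For $p\ge3$, this exceeds the square-root bound by a power of $\min\{d,1/\varepsilon\}$. ∎

**Example 2** (Polygons and polytopes). Vertical lines cut a convex $k$-gon into $O(k)$ pieces, each described by two halfplanes. So convex $k$-gons have complexity $\tilde\Theta(\sqrt k/\varepsilon^2)$ for polynomially small $\varepsilon$.

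Intersections of $k$ halfspaces in $\mathbb R^3$ also have VC dimension $\Theta(k)$ (Dobkin and Gunopulos, 1995). However, they require $\tilde\Omega(k^{2/3}/\varepsilon^2)$ samples for $\varepsilon\le1/(336k)$.

To see this, take a $k$-point set $Y\subseteq\mathbb R^2\times\mathbb R$ on which halfspaces have norm $\tilde\Omega(k^{1/3})$. Upper halfspaces have the same norm, since negating or repeating rows does not change $\gamma_2$. Let $\ell_i$ be the tangent affine function to $\|z\|^2$ at $z_i=(i,0)$. Let $Y_i$ be the image of $Y$ under
$$(z,w)\mapsto\big(z_i+\eta z,\ \ell_i(z_i+\eta z)+\eta^2w\big).$$
As $\eta\to0$, the image of any fixed upper halfspace tends to the halfspace above $\ell_i$. The other blocks tend to points strictly inside that halfspace. For small $\eta$, each facet can therefore cut its own block freely while containing all the others. Theorem 1 applies. ∎

**Example 3** (Curves over finite fields). Let $\mathcal X$ be the disjoint union of all the planes $\mathbb F_q^2$. Let each hypothesis be $+1$ exactly on the graph of one polynomial of degree less than $j$ in one plane. Appendix B shows that this class has order $j$.

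For $j=2$ there are $O(n^2)$ patterns on $n$ points, so the discrepancy is $O(n^{1/4})$. The complexity is then $\tilde\Theta(\sqrt k/\varepsilon^2)$ at high accuracy, but $\Omega(k^{2/3})$ at fixed accuracy. Some restriction on $\varepsilon$ in Theorem 3 is therefore necessary. ∎

## 3 A Lower Bound from Shattered Blocks

We begin with the reduction of Mutreja and Shafer, in the form that we need.

**Lemma 1.** *Let $\mathcal D_0$ be pure noise. Let $\mathcal D$ be a random distribution with $\mathrm{cor}_{\mathcal D}(\mathcal G)\ge4\varepsilon$ with probability at least $0.99$. If $\mathsf{TV}(\mathbb E[\mathcal D^s],\mathcal D_0^s)\le1/4$, then $m_V(\mathcal G,\varepsilon)>s-\lceil10/\varepsilon^2\rceil$.*

*Proof.* Consider the following tester. Run the verifier on samples from the unknown distribution, and simulate the honest prover on samples from $\mathcal D_0$. Answer "noise" if the verifier outputs a hypothesis whose empirical correlation on $\lceil10/\varepsilon^2\rceil$ fresh samples is below $\varepsilon$.

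By Hoeffding's inequality, a deviation of $\varepsilon$ in a given direction has probability at most $e^{-5}<0.01$. Under $\mathcal D_0$ every hypothesis has correlation $0$. Completeness then gives the answer "noise" with probability at least $2/3-0.01$.

If $\mathrm{cor}_{\mathcal D}(\mathcal G)\ge4\varepsilon$, an output satisfying (1) has correlation at least $2\varepsilon$. By soundness, the answer under the mixture is "noise" with probability at most $1/3+0.02$. The two probabilities differ by more than $1/4$, so the tester uses more than $s$ samples. ∎

The next lemma constructs the bias in one block.

**Lemma 2.** *Let $\mathcal F\subseteq\{\pm1\}^Y$, where $|Y|\le n$, $|\mathcal F|\ge2$ and $\gamma_2(\mathcal F)\ge\gamma$. There are a distribution $\mu$ on $Y$ and a random function $\theta:Y\to\mathbb R$, with the same law as $-\theta$, such that:*

1. $\mathbb E\max_{f\in\mathcal F}\langle\theta,f\rangle_\mu\ge\gamma/7$.
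2. *$\mathbb E\langle\theta,\theta'\rangle_\mu^2\le n$, where $\theta'$ is an independent copy.*
3. *Always $\|\theta\|_\mu^2\le16n$ and $\|\theta\|_\infty\le6n$.*

*Proof.* Fix $f_0\in\mathcal F$, and let $A$ have rows $f-f_0$. Then
$$\gamma':=\gamma_2(A)\ge\max\{\gamma-1,2\}\ge2\gamma/3.$$
Let $\pi,\mu_0$ attain $\gamma_2(A)$, and discard rows of zero weight. Let $\mu$ be the average of $\mu_0$ and the uniform distribution, and put $B=\mathrm{diag}(\pi)^{1/2}A\,\mathrm{diag}(\mu)^{1/2}$. Since $\mu_0\le2\mu$, we have $\|B\|_{\rm tr}\ge\gamma'/\sqrt2$.

Obtain $O$ from $B$ by replacing each of its at most $n$ nonzero singular values by $1$. Define $\theta_f(x)=O_{fx}/\sqrt{\pi(f)\mu(x)}$. For independent $f,f'\sim\pi$,
$$\mathbb E\|\theta_f\|_\mu^2=\|O\|_F^2\le n,\qquad \mathbb E\langle\theta_f,\theta_{f'}\rangle_\mu^2=\|OO^\top\|_F^2\le n,$$
and
$$\mathbb E\langle\theta_f,f-f_0\rangle_\mu=\mathrm{tr}(O^\top B)=\|B\|_{\rm tr}.\tag{3}$$

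Let $E$ be the set of rows with $\|\theta_f\|_\mu^2>16n$, so that $\pi(E)\le1/16$. The contribution of these rows to (3) is at most the trace norm of the corresponding rows of $B$. By Definition 4, this is at most $\sqrt{\pi(E)}\,\gamma'\le\gamma'/4$.

Reset $\theta_f=0$ for $f\in E$. The two second moment bounds remain true, and the expectation in (3) is at least $0.45\gamma'\ge0.3\gamma$. Let $\theta=\pm\theta_f$, with an independent uniform sign.

Using $f$ for the positive sign and $f_0$ for the negative sign gives expected correlation at least $0.15\gamma$. This proves item 1. Item 2 was shown above. Item 3 follows from the truncation and $\mu(x)\ge1/(2n)$. ∎

*Proof of Theorem 1.* Put $K=\gamma^2\sqrt{k/n}$. We prove the bound with $c=1/50176$ and $C=20$, so we may assume that $K\ge10^6$.

Apply Lemma 2 independently in each block, obtaining $\mu_i$ and $\theta_i$. Let $\mu=\frac1k\sum_i\mu_i$ and $a=56\varepsilon/\gamma$, and let $\theta$ equal $a\theta_i$ on $Y_i$. The assumption on $\varepsilon$ gives $\|\theta\|_\infty\le6na\le1$. Hence
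$$\mathcal D_\theta(x,y)=\mu(x)\,\frac{1+y\theta(x)}2$$
is a distribution. Let $\mathcal D_0$ be pure noise with marginal $\mu$.

Set $Z_i=\max_{f\in\mathcal F_i}\langle\theta_i,f\rangle_{\mu_i}$. Block shattering gives $\mathrm{cor}_{\mathcal D_\theta}(\mathcal G)\ge\frac ak\sum_iZ_i$. The $Z_i$ are independent, with $\mathbb EZ_i\ge\gamma/7$ and $Z_i^2\le16n$. By Chebyshev's inequality,
$$\Pr\big[\mathrm{cor}_{\mathcal D_\theta}(\mathcal G)<4\varepsilon\big]\le\Pr\Big[\frac1k\sum_iZ_i<\frac\gamma{14}\Big]\le\frac{3136\,n}{k\gamma^2}\le\frac{3136}K<0.01.$$

Now let $s=\lfloor\sqrt{k/n}/(16a^2)\rfloor=\lfloor cK/\varepsilon^2\rfloor$, and put $b=sa^2/k\le1/(16\sqrt{kn})$. For an independent copy $\theta'$, the variables $\rho_i=\langle\theta_i,\theta_i'\rangle_{\mu_i}$ are independent and symmetric. They satisfy $|b\rho_i|\le\sqrt{n/k}\le1$. Since $\cosh z\le1+z^2$ for $|z|\le1$,
$$1+\chi^2\big(\mathbb E[\mathcal D_\theta^s]\,\big\|\,\mathcal D_0^s\big)=\mathbb E\big(1+\langle\theta,\theta'\rangle_\mu\big)^s\le\prod_{i=1}^k\mathbb E\cosh(b\rho_i)\le(1+b^2n)^k\le e^{1/256}.$$
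The total variation distance is therefore at most $\frac12\sqrt{e^{1/256}-1}<1/4$. Lemma 1 completes the proof. ∎

## 4 Verification at High Accuracy

### 4.1 Classes of Small Width

Throughout this subsection, assume the hypotheses of Theorem 2 and set
$$\lambda=\Lambda/d^3,\qquad\eta=d^{-3},\qquad\sigma=9\Lambda^{2/3}\ln d.$$
Call marginals $\mu$ and $\hat\mu$ *close* if $|\langle g,g'\rangle_\mu-\langle g,g'\rangle_{\hat\mu}|\le\eta$ for all $g,g'\in\mathcal G$.

**Lemma 3.** *Let $\hat\mu$ be finitely supported, and let $\bar{\mathcal G}\subseteq\mathcal G$ contain one representative of each pattern on its support. There are a map $\Phi$ from the domain to some $\mathbb R^J$, and vectors $u_g\in\mathbb R^J$ for $g\in\bar{\mathcal G}$, such that the following hold for every $\mu$ close to $\hat\mu$.*

1. $\|u_g\|^2\le2\sigma$.
2. *The matrix $M=\mathbb E_\mu[\Phi\Phi^\top]$ satisfies $\|M\|_F^2\le8\sigma$ and $\mathrm{tr}\,M\le4\sigma\lambda^{-1/3}$.*
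3. *The residual $r_g=g-\langle u_g,\Phi\rangle$ satisfies $\|r_g\|_\mu^2\le24\Lambda\ln(d)/d$ and $\|r_g\|_\infty\le2d^{5/4}$.*

*Proof.* Work in the finite-dimensional space $L^2(\hat\mu)$. For a distribution $\pi$ on $\bar{\mathcal G}$, let $\Sigma_\pi=\mathbb E_{g\sim\pi}[g\otimes g]$. Choose $\pi$ to maximize $\mathrm{tr}\big[(\Sigma_\pi+\lambda I)^{2/3}\big]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_\pi$, with orthonormal eigenbasis $e_1,e_2,\dots$

The derivative toward the point mass at any $g\in\bar{\mathcal G}$ is nonpositive. This gives the first inequality in
$$\sum_i\frac{\langle g,e_i\rangle_{\hat\mu}^2}{(\lambda_i+\lambda)^{1/3}}\le\sum_i\frac{\lambda_i}{(\lambda_i+\lambda)^{1/3}}\le\sigma.\tag{4}$$

For the second inequality, the minimum in Definition 6 equals $\sum_{i\ge N}\lambda_i$. Taking $N=\lceil i/2\rceil$ gives $\lambda_i\le\Lambda(2/i)^{3/2}$ for $i\le d^2$. These indices contribute at most $2\Lambda^{2/3}(1+2\ln d)$. The remaining indices contribute at most $\lambda^{-1/3}\Lambda/d=\Lambda^{2/3}$. The total is at most $\sigma$.

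Let $J$ be the number of eigenvalues that are at least $\lambda$. For $i\le J$, extend $e_i$ to the whole domain by
$$e_i(x)=\lambda_i^{-1}\,\mathbb E_{g\sim\pi}\big[\langle g,e_i\rangle_{\hat\mu}\,g(x)\big].$$
Define $\Phi_i=\lambda_i^{1/6}e_i$ and $(u_g)_i=\lambda_i^{-1/6}\langle g,e_i\rangle_{\hat\mu}$. From (4),
$$\|u_g\|^2\le2\sigma,\qquad\sum_{i\le J}\lambda_i^{2/3}\le2\sigma,\qquad\|r_g\|_{\hat\mu}^2\le(2\lambda)^{1/3}\sigma\le\frac{18\Lambda\ln d}d.\tag{5}$$

It remains to pass from $\hat\mu$ to $\mu$. Say that $f$ has *weight* at most $w$ if it is a linear combination of members of $\mathcal G$ whose absolute coefficients sum to at most $w$. In that case $\|f\|_\infty\le w$ and $\|f\|_\mu^2\le\|f\|_{\hat\mu}^2+\eta w^2$.

For $z\in\mathbb R^J$, we can write
$$\sum_iz_ie_i=\mathbb E_{g\sim\pi}[a(g)\,g],\qquad a(g)=\sum_i z_i\langle g,e_i\rangle_{\hat\mu}/\lambda_i.$$
Since $\mathbb E\,a(g)^2=\sum_iz_i^2/\lambda_i$, this function has weight at most $\|z\|/\sqrt\lambda$. As $\eta\le\lambda$, its squared $\mu$-norm is at most $2\|z\|^2$. Therefore $0\preceq M\preceq2\,\mathrm{diag}(\lambda_i^{1/3})$, and item 2 follows from (5).

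Finally, $r_g$ has weight at most $1+\lambda^{-1/2}\le2\lambda^{-1/2}\le2d^{5/4}$. Changing the marginal adds at most $4\eta/\lambda=4/\Lambda\le4\Lambda/d$ to its squared norm. This proves item 3. ∎

*Proof of Theorem 2.* We analyze Protocol 1 in Appendix A. Let $\mu$ be the marginal of $\mathcal D$.

The sets $\{g\ne g'\}$ have VC dimension $O(d)$. By Theorem 5, the $m_0=O(d/\eta^2)$ initial samples make $\hat\mu$ close to $\mu$ with probability at least $0.99$. Fix such an initial sample. Let $b=\mathbb E_{\mathcal D}[y\Phi(x)]$, and let $\Delta=b-\tilde b$ be the error in the prover's report.

**The test.** Condition on $\tilde b$, which is independent of $S_1,S_2,S_3$. The statistic $Z$ has mean $\|\Delta\|^2$. The covariance $\Sigma$ of $y\Phi(x)$ satisfies $0\preceq\Sigma\preceq M$, and
$$\mathrm{Var}(Z)=\frac{2\Delta^\top\Sigma\Delta}m+\frac{\|\Sigma\|_F^2}{m^2}.$$
Our choice of $m$ ensures that $\sqrt{8\sigma}/m\le10^{-4}\tau^2$, since this requires only $O(\Lambda\log^{3/2}(d)/\varepsilon^2)$ samples. By Chebyshev's inequality, with probability at least $0.99$,
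$$\big|Z-\|\Delta\|^2\big|\le\tfrac14\max\{\|\Delta\|^2,\tau^2\}.$$
On this event the verifier rejects if $\|\Delta\|>\tau$, and does not reject if $\|\Delta\|\le\tau/2$.

**The estimates.** Write $\mathrm{err}(f)=\mathrm{cor}_{S_3}(f)-\mathrm{cor}_{\mathcal D}(f)$. For every $g\in\mathcal G$,
$$\hat c(g)-\mathrm{cor}_{\mathcal D}(g)=\mathrm{err}(g-\bar g)+\mathrm{err}(r_{\bar g})-\langle u_{\bar g},\Delta\rangle.\tag{6}$$

For the first term, let $A_{g,g'}=\{(x,y):g(x)=y\ne g'(x)\}$. These sets have VC dimension $O(d)$, and
$$y(g-\bar g)=2\big(\mathbf 1_{A_{g,\bar g}}-\mathbf 1_{A_{\bar g,g}}\big).$$
By closeness, both sets on the right have mass at most $\eta$. Apply Theorem 5 with $\alpha=\max\{\eta,\varepsilon/6\}$ and $\xi=\varepsilon/(12\alpha)$. It shows that $O(1/\varepsilon^2+d\log(d)/\varepsilon)$ samples bound the first term in absolute value by $\varepsilon/3$ for all $g$, with probability at least $0.99$.

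For the second term, Sauer's lemma gives $\log|\bar{\mathcal G}|=O(d\log d)$. Theorem 6 and a union bound give the same guarantee with
$$O\Big(\frac{\Lambda\log^2d}{\varepsilon^2}+\frac{d^{9/4}\log d}{\varepsilon}\Big)$$
samples. Both requirements are met by $m$, because $d^{9/4}\log(d)/\varepsilon\le\varepsilon^{-2}+d^{9/2}\log^2d$.

If $\|\Delta\|\le\tau$, the third term has absolute value at most $\sqrt{2\sigma}\,\tau=\varepsilon/3$. All estimates are then accurate to within $\varepsilon$, so their maximizer satisfies (1).

For soundness, outside an event of probability $0.04$, the verifier either rejects or has $\|\Delta\|\le\tau$ and outputs a hypothesis satisfying (1).

For completeness, the honest prover has $\mathbb E\|\Delta\|^2\le\mathrm{tr}(M)/m_P$. By Markov's inequality, $\|\Delta\|\le\tau/2$ with probability at least $0.99$ once $m_P\ge1600\,\sigma\lambda^{-1/3}/\tau^2$. This quantity is $O(d\Lambda\log^2(d)/\varepsilon^2)$. The total failure probability is at most $0.05$. ∎

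### 4.2 From Discrepancy to Width

The next lemma controls approximation under an arbitrary marginal by the behavior of the class on only $n$ points.

**Lemma 4.** *Every class $\mathcal H$ satisfies $\omega_{\mathcal H}(n)\le\gamma_{\mathcal H}(n)^2/n$.*

*Proof.* Fix $\pi$ and $\mu$. For each $x$, define $a_x\in L^2(\pi)$ by $a_x(h)=h(x)$. Choose $x_1,\dots,x_n$ in the support of $\mu$ greedily, each maximizing the distance of $a_x$ from the span of the preceding vectors. Call these distances $\tau_1\ge\dots\ge\tau_n$.

Every $a_x$ with $x$ in the support is within $\tau_n$ of some combination $\sum_{i<n}c_i(x)a_{x_i}$. Thus
$$\mathbb E_{h\sim\pi}\Big\|h-\sum_{i<n}h(x_i)c_i\Big\|_\mu^2\le\tau_n^2,$$
and the functions $c_i$ span a space of dimension less than $n$.

Suppose that $\tau_n>0$, so the chosen points are distinct. The matrix $B$ with entries $\sqrt{\pi(h)}\,h(x_i)$ has $n$ nonzero singular values, whose product is $\prod_i\tau_i$. By the AM–GM inequality, $\|B\|_{\rm tr}\ge n\tau_n$. By Definition 4 with uniform column weights, $\|B\|_{\rm tr}\le\sqrt n\,\gamma_{\mathcal H}(n)$. Hence $\tau_n^2\le\gamma_{\mathcal H}(n)^2/n$. ∎

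**Lemma 5.** *Let $\Gamma=\Psi/\sqrt k\ge1$. If $L\ge0$ is an integer and $n=4^L\le k$, then $\omega_{\mathcal H^{[k]}}(4kn)\le14\Gamma/\sqrt n$.*

*Proof.* Fix $\pi$ and $\mu$, and fix a description by pieces for each $g$ in the support of $\pi$. Represent $\mu$ as the image of the uniform distribution on $[0,1)$ under a right-continuous step map $s\mapsto(t(s),x(s))$, with $t$ nondecreasing. The pieces of each $g$ become intervals in $[0,1)$.

For $\ell=0,\dots,L$, divide $[0,1)$ into $k2^\ell$ equal *cells* of level $\ell$. Say that $g$ *uses* a cell if it is a maximal cell contained in a piece of $g$. At each level, fewer than $k$ cells meet more than one piece. Hence the used cells of level $\ell$ have total length at most $2^{1-\ell}$. The used cells are disjoint, and they cover all but length $2^{-L}$.

For a cell $I$ of level $\ell$, put $n_\ell=\lceil n2^{-3\ell/2}\rceil\le k$. Consider the law of $x(s)$ on $I$, and the law of the base hypothesis that $g\sim\pi$ applies on $I$, conditioned on $g$ using $I$. Lemma 4 gives a space of functions on $I$ of dimension less than $n2^{-3\ell/2}$, with mean squared error at most $\Gamma/\sqrt{n_\ell}$.

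Extend these functions by zero and add the spaces. The resulting dimension is less than $kn\sum_\ell2^{-\ell/2}<4kn$. The expected squared error is at most
$$2^{-L}+\sum_{\ell\ge0}2^{1-\ell}\,\frac{2^{3\ell/4}\,\Gamma}{\sqrt n}\le\frac{14\Gamma}{\sqrt n}.$$
Conditional expectation given $(t,x)$ maps this space into $L^2(\mu)$, and increases neither the dimension nor the error. ∎

*Proof of Theorem 3.* For the lower bound, let $n$ attain $\Psi$ and let $Y$ attain $\gamma_{\mathcal H}(n)$. We can assume that $\mathcal H|_Y$ has at least two members: otherwise $\gamma_{\mathcal H}(n)=1$, and a shattered point serves as $Y$. The blocks $\{i\}\times Y$, for $i=1,\dots,k$, are shattered. Theorem 1 applies since $\varepsilon\le1/(336k)$.

For the upper bound, put $d=10kv$. A set of $d$ points has at most $(10e)^{kv}$ partitions into at most $k$ consecutive groups. For each partition, the resulting class has VC dimension at most $kv$, and so has at most $(10e)^{kv}$ patterns. As $(10e)^2<2^{10}$, we get $\mathsf{VC}(\mathcal H^{[k]})<d$. Conversely, $k$ copies of a shattered set show that the dimension is at least $kv$.

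Let $N\le d^2$. If $N<4k$, then $\sqrt N\,\omega_{\mathcal H^{[k]}}(N)\le2\sqrt k$. Otherwise, take the largest $n=4^L\le\min\{k,N/(4k)\}$. Then $n\ge N/(400kv^2)$, and Lemma 5 gives
$$\sqrt N\,\omega_{\mathcal H^{[k]}}(N)\le280v\Psi.$$
Widths never exceed $1$, so Theorem 2 applies with $\Lambda=\min\{d,280v\Psi\}\ge\sqrt d$. Its additive term is $O(1/\varepsilon^2)$ in the stated range.

The formula in terms of discrepancy follows from (2) and $\Psi\ge\sqrt k$. ∎

## 5 Discussion and Future Work

For a fixed base class, learning with $k$ pieces always costs $\Theta(k/\varepsilon^2)$ samples. Verification distinguishes between base classes: by their discrepancy at high accuracy, and by their order at fixed accuracy. In both settings the exponent of $k$ is below $1$. This follows from Theorem 3 with the third fact of Section 2.3, and from Theorem 4.

The transition between the two settings remains open. The additive term $d^7$ was not optimized, although Example 3 shows that it cannot simply be dropped. We have also not addressed running time.

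It would be interesting to obtain matching bounds for more classes that are not piecewise. A first case is whether $\tilde O(k^{2/3}/\varepsilon^2)$ samples suffice at high accuracy for polytopes with $k$ facets in $\mathbb R^3$.

## A Protocol for Classes of Small Width

**Protocol 1.**

**Assumptions:** $\sigma$ is as in Section 4.1, and $\tau^2=\varepsilon^2/(18\sigma)$. For a sufficiently large constant $C$, the verifier holds independent samples $S_0,S_1,S_2,S_3$. The first has size $m_0=\lceil Cd^7\rceil$. Each of the others has size $m=\lceil C(\Lambda\log^2(d)/\varepsilon^2+d^7)\rceil$.

1. The **verifier** lets $\hat\mu$ be the empirical marginal of $S_0$, and constructs $\bar{\mathcal G}$, $\Phi$ and $(u_g)$ as in Lemma 3. It sends $\Phi$ to the prover.
2. The **prover** sends $\tilde b$, the average of $y\Phi(x)$ over its own sample.
3. The **verifier** computes the average $b_i$ of $y\Phi(x)$ over $S_i$, for $i=1,2,3$. It **rejects** if
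$$Z:=\langle b_1-\tilde b,\ b_2-\tilde b\rangle>\tau^2/2.$$
4. Otherwise, it **outputs** $g\in\mathcal G$ maximizing
$$\hat c(g)=\mathrm{cor}_{S_3}(g)+\langle u_{\bar g},\ \tilde b-b_3\rangle,$$
where $\bar g\in\bar{\mathcal G}$ agrees with $g$ on $S_0$. A maximizer exists because $\hat c$ takes finitely many values.

## B Verification at Fixed Accuracy

### B.1 Definitions

**Definition 7.** A *$(j,\eta)$-design* consists of a pure noise distribution $P$ and a random distribution $Q$, both on a common finite subset of $\mathcal X\times\{\pm1\}$, such that $\mathsf{TV}(\mathbb E[Q^j],P^j)\le\eta$. Let
$$\beta_j=\inf_{\eta>0}\ \sup_{(j,\eta)\text{-designs}}\mathbb E\big[\mathrm{cor}_Q(\mathcal H)\big].$$
The *order* of $\mathcal H$ is the largest $j$ with $\beta_j>0$.

The numbers $\beta_j$ are nonnegative and nonincreasing. A shattered point with a randomly chosen deterministic label shows that $\beta_1=1$.

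### B.2 Formal Statement

**Theorem 4.** *Let $1\le v=\mathsf{VC}(\mathcal H)<\infty$. Then $\mathcal H$ has an order $j\in\{1,\dots,v\}$. For every fixed $0<\varepsilon<\beta_j/4$, as $k\to\infty$,*
$$\sup_{Y\text{ finite}}m_V\big(\mathcal H^{[k]}|_Y,\varepsilon\big)=\Theta\big(k^{j/(j+1)}\big).$$
*The constants depend on $\mathcal H$ and $\varepsilon$. Every positive integer is the order of some class.*

**Remark.** The lower bound also applies on the whole domain. In the upper bound, the honest prover's sample size depends on $Y$, while the verifier's does not.

### B.3 Proofs

**Lemma 6.** $\beta_{v+1}=0$.

*Proof.* Put $r=v+1$, and consider an $(r,\eta)$-design in which $P$ has marginal $\mu$. Draw independent samples $R,S\sim\mu^n$. Choose a representative $\bar h$ for each pattern of $h\in\mathcal H$ on $R$. Let $T$ be the set of $r$-tuples that lie entirely in $\{h\ne\bar h\}$ for some $h$.

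There are at most $(2n+1)^{2v}$ pairs of patterns on the combined sample. Suppose that a pair disagrees in more than $\ell$ positions. Under a random split, all these positions fall in $S$ with probability at most $2^{-\ell}$. So for some $\ell=O(v\log n)$, with probability at least $1-1/n$, every set $\{h\ne\bar h\}$ occupies at most $\ell$ positions of $S$.

These positions are determined by the pattern of $h$ on the combined sample. Counting $r$-subsets of positions gives
$$\mathbb E_R\,\mu^r(T)\le\delta_n:=\frac1n+\frac{(2n+1)^v\ell^r}{\binom nr}.$$
Here $\delta_n\to0$, and $\delta_n$ does not depend on $\mu$. Fix $R$ with $\mu^r(T)\le\delta_n$.

For every $Q$,
$$\mathrm{cor}_Q(\mathcal H)\le\sum_{\bar h}|\mathrm{cor}_Q(\bar h)|+2\,Q^r(T)^{1/r}.$$
Since $r\ge2$, the design satisfies $\mathbb E\,\mathrm{cor}_Q(\bar h)^2\le2\eta$. By Jensen's inequality,
$$\mathbb E\,\mathrm{cor}_Q(\mathcal H)\le(n+1)^v\sqrt{2\eta}+2(\delta_n+\eta)^{1/r}.$$
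Let $\eta\to0$, and then let $n\to\infty$. ∎

**Lemma 7.** *Suppose that $r\ge2$ and $\beta_r=0$, and fix $\varepsilon\in(0,1)$. For every pure noise distribution $P$ on a finite subdomain, there is a test that uses $O(k^{1-1/r})$ samples from a distribution $Q$ on that subdomain. With probability at least $0.9$, it accepts if $Q=P$ and rejects if $\mathrm{cor}_Q(\mathcal H^{[k]})\ge\varepsilon/2$. The implied constant depends only on $\mathcal H$, $r$ and $\varepsilon$.*

*Proof.* Choose $\eta\in(0,1)$ such that all $(r,\eta)$-designs have expected correlation at most $\varepsilon/8$. Set $\zeta=\eta\varepsilon/(8(r+4))$ and $K=\lceil k/\zeta\rceil$. We may assume that $k$ is large.

Attach an independent uniform tie-breaker to the coordinate $t$. Divide the resulting ordered set into $K$ consecutive cells of $P$-mass $1/K$. Let $w_i$ be the $Q$-mass of cell $i$, and let $P_i,Q_i$ be the conditional laws of $(x,y)$ in it. Put $Q_i=P_i$ if $w_i=0$.

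Every finitely supported prior on distributions $Q'$ over the relevant finite set satisfies
$$\mathsf{TV}\big(\mathbb E[(Q')^r],P_i^r\big)\ge\eta\big(\mathbb E\,\mathrm{cor}_{Q'}(\mathcal H)-\varepsilon/8\big).$$
Indeed, the right side is at most $\eta$, and it is nonpositive whenever the left side is at most $\eta$. By the minimax theorem, there is a $[0,1]$-valued function $F_i$ of $r$ labeled points such that for all $Q'$,
$$\mathbb E_{(Q')^r}F_i\ge\mathbb E_{P_i^r}F_i+\eta\big(\mathrm{cor}_{Q'}(\mathcal H)-\varepsilon/8\big).\tag{7}$$

The test first checks that the cell index is uniform. With $O(\sqrt K/\zeta^4)$ samples and error $0.01$, it can accept the uniform distribution and reject when $\sum_i|w_i-1/K|>\zeta^2$ (Diakonikolas, Kane and Nikishkin, 2015).

So suppose that this sum is at most $\zeta^2$. Then all but $\zeta K$ cells have $w_i\ge(1-\zeta)/K$. A $k$-piece hypothesis changes pieces inside fewer than $\zeta K$ cells, so
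$$\mathrm{cor}_Q(\mathcal H^{[k]})\le\frac1K\sum_i\mathrm{cor}_{Q_i}(\mathcal H)+3\zeta.\tag{8}$$

Next, draw $\mathrm{Poisson}(\nu K)$ samples, where $\nu$ is chosen below. In every cell that receives at least $r$ samples, evaluate $F_i$ on the first $r$. Let $W$ be the sum of these values. The cells contribute independent variables in $[0,1]$, so $\mathrm{Var}\,W\le\mathbb EW$.

Put $\rho=\Pr[\mathrm{Poisson}(\nu)\ge r]$. When $Q=P$, the mean of $W$ is the known number
$$W_0=\rho\sum_i\mathbb E_{P_i^r}F_i\le\rho K.$$
By thinning, a cell with $w_i\ge(1-\zeta)/K$ receives at least $r$ samples with probability at least $(1-\zeta)^r\rho$. If $\mathrm{cor}_Q(\mathcal H^{[k]})\ge\varepsilon/2$, then (7) and (8) give
$$\mathbb EW\ge\rho\sum_i\mathbb E_{Q_i^r}F_i-(r+1)\zeta\rho K\ge W_0+\rho K\eta\varepsilon/4.$$

Reject when $W>W_0+\rho K\eta\varepsilon/8$. By Chebyshev's inequality, the error is at most $0.01$ once $\rho K\ge C/(\eta\varepsilon)^2$. Since $\rho\ge\nu^r/(e\cdot r!)$ for $\nu\le1$, some $\nu=O(K^{-1/r})$ suffices. Capping the number of samples at $100\nu K$ adds error at most $0.01$. ∎

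*Proof of Theorem 4.* Lemma 6 shows that the order exists and is at most $v$.

**Lower bound.** Fix $\beta\in(4\varepsilon,\beta_j)$, and take a $(j,1/(100k))$-design with expected correlation at least $\beta$. Let $Q_1,\dots,Q_k$ be independent copies of its random distribution. Both $\mathcal D_0$ and $\mathcal D$ draw $t$ uniformly from $\{1,\dots,k\}$. They then draw $(x,y)$ from $P$ and from $Q_t$, respectively.

For large $k$, Chebyshev's inequality gives $\mathrm{cor}_{\mathcal D}(\mathcal H^{[k]})\ge4\varepsilon$ with probability at least $0.99$. Among $s=\lfloor0.1\,k^{j/(j+1)}\rfloor$ samples, some value of $t$ occurs more than $j$ times with probability at most $k(s/k)^{j+1}\le0.01$. Conditioned on any other sequence of values of $t$, the two sample laws are within total variation $k/(100k)=0.01$. Lemma 1 gives the bound.

**Upper bound.** The prover sends its empirical distribution $\tilde{\mathcal D}$, and the verifier chooses $g$ maximizing $\mathrm{cor}_{\tilde{\mathcal D}}$. Using $O(1/\varepsilon^2)$ samples, it estimates $\mathrm{cor}_{\mathcal D}(g)$ to within $\varepsilon/4$ with probability at least $0.99$. It rejects if the estimate is below $\mathrm{cor}_{\tilde{\mathcal D}}(g)-\varepsilon/2$.

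Let $\tilde{\mathcal D}^-$ be $\tilde{\mathcal D}$ with its labels negated. The verifier runs Lemma 7 with $r=j+1$ on
$$P=\tfrac12\big(\tilde{\mathcal D}+\tilde{\mathcal D}^-\big),\qquad Q=\tfrac12\big(\mathcal D+\tilde{\mathcal D}^-\big).$$
It outputs $g$ if the test accepts.

Note that $\mathrm{cor}_Q=\frac12(\mathrm{cor}_{\mathcal D}-\mathrm{cor}_{\tilde{\mathcal D}})$. Unless one of the two checks errs, acceptance implies that for every $g'$,
$$\mathrm{cor}_{\mathcal D}(g')\le\mathrm{cor}_{\tilde{\mathcal D}}(g')+\varepsilon\le\mathrm{cor}_{\tilde{\mathcal D}}(g)+\varepsilon\le\mathrm{cor}_{\mathcal D}(g)+2\varepsilon.$$
This proves soundness.

On a finite domain, the honest prover can take enough samples that $\mathsf{TV}(\mathcal D,\tilde{\mathcal D})\le\min\{\varepsilon/8,\ 0.01/m_V\}$ with probability at least $0.99$. The input to the test is then within total variation $0.01$ of a sample from $P$. Both checks pass and the output satisfies (1) with probability more than $2/3$. This proves completeness.

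**Every order occurs.** Consider the class of Example 3. Any $j$ points of a graph determine its polynomial, so the VC dimension is at most $j$.

Let $P$ be uniform on $\mathbb F_q^2\times\{\pm1\}$, and choose a uniformly random polynomial of degree less than $j$. Let $Q$ draw a uniform label. It then draws a uniform point of the graph if the label is positive, and a uniform point of the plane otherwise. Then $\mathrm{cor}_Q(\mathcal H)\ge1-1/q$.

The values of the polynomial at $j$ distinct arguments are independent and uniform, so this is a $(j,j^2/q)$-design. Letting $q\to\infty$ gives $\beta_j=1$. By Lemma 6, the order is exactly $j$. ∎

## C Concentration of Measure

**Theorem 5** (Li, Long and Srinivasan, 2001; in this form, Har-Peled and Sharir, 2011). *Let $\mathcal A$ be a family of sets of VC dimension at most $d\ge1$, and let $\alpha,\xi\in(0,1/2]$. Let $\hat{\mathcal D}$ be the empirical distribution of at least $Cd\log(1/\alpha)/(\alpha\xi^2)$ independent samples from $\mathcal D$. With probability at least $0.99$, every $A\in\mathcal A$ satisfies*
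$$|\hat{\mathcal D}(A)-\mathcal D(A)|\le\xi\max\{\mathcal D(A),\alpha\}.$$

**Theorem 6** (Bernstein's inequality). *Let $Z_1,\dots,Z_m$ be i.i.d., with $|Z_i|\le B$ and $\mathbb EZ_i^2\le w$. Then for every $t>0$,*
$$\Pr\Big[\Big|\frac1m\sum_iZ_i-\mathbb EZ_1\Big|>t\Big]\le2\exp\Big(-\frac{mt^2}{2w+2Bt}\Big).$$
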